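# Estimating the Entropy of an Exchangeable Random Graph from a Single Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon entropy of an exchangeable random graph on $m$ vertices counts the bits that its generating mechanism produces at that size. We ask how accurately it can be estimated from one network on $n$ vertices when nothing is assumed about the graphon. The random graph takes up to $2^{\binom m2}$ values, yet we show that its effective alphabet size is only $m2^m$. For $m\le(1-\varepsilon)\log_2n$, the minimax absolute error has order $m^2/\sqrt n+2^m/n$. When $m-\log_2n$ is large compared with $\log\log n$, it equals $(\frac14+o(1))(m-\log_2n)^2$ bits. We also obtain, for every graphon, a Central Limit Theorem and a consistent estimator of graphon entropy that requires no clustering.

## 1 Introduction

A graphon $W$ generates a random graph $G(m,W)$ of each size $m$. The Shannon entropy $H_m(W)$ of this graph is the limit on its lossless compression. After division by $\binom m2$, it converges to the graphon entropy [2]. Skeja and Olhede [1] proposed this limit as a measure of network complexity and estimated it under smoothness or parametric assumptions. They recall $H_m(W)$ in an appendix, but leave its estimation aside.

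There are two reasons to estimate $H_m(W)$ itself. First, it separates models that the limit does not: all $\{0,1\}$-valued graphons have graphon entropy zero, while their $H_m$ ranges from zero to nearly quadratic [4]. Second, it depends on finitely many subgraph densities, so smoothness should be unnecessary. The question is then how large $m$ can be. *Up to what size, and how accurately, does one network reveal the entropy of the mechanism that generated it?*

**Contributions.** Let $R(n,m)$ be the minimax absolute error, in bits, for estimating $H_m(W)$ from $G(n,W)$ over all graphons. We prove that
$$
R(n,m)\asymp \frac{m^2}{\sqrt n}+\frac{2^m}{n}\quad\text{if } m\le(1-\varepsilon)\log_2 n,
$$
$$
R(n,m)\sim\frac{(m-\log_2n)^2}{4}\quad\text{if } \frac{m-\log_2n}{\log\log n}\to\infty .
$$
The error tends to zero if $m2^m=o(n)$, and only if $2^m=o(n)$. For comparison, one could cut the network into $n/m$ independent pieces and apply an optimal i.i.d. entropy estimator. The resulting guarantee ends at $m\approx\sqrt{2\log_2n}$.

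The gain comes from using all the overlapping subgraphs. A set of $s$ vertices meets only $sm-s(s+1)/2$ pairs, and the negative quadratic term prevents many vertices of one subgraph from all being highly informative. Lemma 1 turns this observation into the effective alphabet size $m2^m$.

Section 2 sets up the problem. Section 3 gives the estimators and the main theorems, and Section 4 gives the lower bounds. Section 5 returns to graphon entropy, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 Entropy of Random Graphs

Graphon entropy was studied in [2, 3], and the growth of $H_m(W)$ in [4] and, for piecewise Hölder graphons, in [5]. These works treat $W$ as known. The closest statistical work is [1], which targets the limit $m\to\infty$. Densities of fixed subgraphs are estimated in [6], and entropies of small subgraphs serve as network descriptors in [7]. We know of no earlier minimax result for $H_m(W)$.

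#### 1.1.2 Entropy Estimation on Large Alphabets

For $N$ i.i.d. observations on $k\le N$ symbols, the plug-in estimator has worst-case bias of order $k/N$ [8], and optimal estimators reduce this to $k/(N\log k)$ [9, 10, 11]. See [12] for smaller samples. Our lower bound embeds this problem in a block model. Its priors are an explicit version of the moment-matching construction of Wu and Yang [10].

Our upper bound uses the generalized jackknife [13]. Extrapolating entropy over subsample sizes appears in [14], extrapolation by a logarithmic factor in [15], and the limitations of jackknives of fixed order in [16]. The second-moment calculation (A.3) is of a familiar kind; compare [17].

## 2 Notation and Background

Graphs are simple and labelled. We write $\log$ for $\log_2$ and measure the entropy $H$ and the relative entropy $D$ in bits. The binary entropy function is $h$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $2\le m\le n$ and
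$$
K=m2^m,\qquad \Delta=m-\log n .
$$

### 2.1 Graphon models

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $\xi_i$ and $u_{ij}=u_{ji}$ be independent uniform variables on $[0,1]$. The graph $G(n,W)$ has adjacency matrix $A_{ij}=\mathbf 1\{u_{ij}\le W(\xi_i,\xi_j)\}$ for $i\neq j$ in $[n]$. Our risk bounds are uniform in $W$, so they also cover scaled graphons $\rho_nW$.

### 2.2 Graph entropy and graphon entropy

**Definition 1.** Let $P$ be the law of $G(m,W)$. Set
$$
H_m(W)=H(P),\qquad \mathrm H(W)=\iint h(W(x,y))\,dx\,dy,
$$
$$
R(n,m)=\inf_{\widehat T}\sup_W\mathbb E\big|\widehat T(G(n,W))-H_m(W)\big|.
$$

**Theorem 1** (Janson [2, Theorem D.5]). *For every graphon, $H_m(W)/\binom m2\to\mathrm H(W)$ as $m\to\infty$.*

We use three standard facts.

- **(F1)** If $f_i$ depends neither on $\xi_i$ nor on any $u_{ij}$, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$. This is the Efron–Stein inequality for the blocks $(\xi_i,(u_{ij})_{j>i})$.
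- **(F2)** Let $f$ be a function of the variables attached to $m$ vertices. Its average over all $m$-tuples of distinct vertices in $[n]$ has variance at most $\operatorname{Var}f/\lfloor n/m\rfloor$. This follows from Hoeffding's averaging over disjoint tuples.
- **(F3)** If $Y$ has law $Q$ on at most $2^m$ points, then $\mathbb P(-\log Q(Y)>m+t)\le2^{-t}$. Hence the $r$th moment of $-\log Q(Y)$ is $O(m^r)$ for fixed $r$.

## 3 Entropy Estimators for an Arbitrary Exchangeable Graph

### 3.1 The Plug-In Estimator

**Definition 2.** Let $\widehat P_n(F)$ be the fraction of ordered $m$-tuples of distinct vertices of the observed graph that induce $F$. The plug-in estimator is $\widehat H=H(\widehat P_n)$.

Since $\mathbb E\widehat P_n=P$, we have
$$
\widehat H=U_n-D_n,\qquad U_n=-\sum_F\widehat P_n(F)\log P(F),\qquad D_n=D(\widehat P_n\|P), \tag{3.1}
$$
with $\mathbb EU_n=H_m(W)$ and $D_n\ge0$.

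**Proposition 1.** *For every graphon:*

*(a)* $\mathbb ED_n\le70K/n$;

*(b)* $\mathbb E\,2^{D_n}\le3\cdot2^{a^2/2}$, *where* $a=(\Delta+2\log m)_+$;

*(c)* $\operatorname{Var}U_n\le Cm^4/n$.

*Proof.* See Appendices A.1 and A.2. ∎

Part (a) is the bias bound that one would have for $n$ independent draws from an alphabet of size $K$.

### 3.2 The Jackknife Estimator

Fix $\varepsilon\in(0,1)$. Put $d=\lceil\varepsilon\log n/200\rceil$ and $b=\lfloor n/(2d+1)\rfloor$. Let $\phi_i$ be the Legendre polynomials on $[0,1]$, normalized by $\phi_i(1)=1$. Define weights $w_j$ by
$$
\sum_{j=1}^{2d+1}w_jx^j=x\,Q(x)^2,\qquad Q=\frac1{(d+1)^2}\sum_{i=0}^d(2i+1)\phi_i .
$$

**Definition 3.** Let $\overline H_N$ be the average of the plug-in estimator over all $N$-vertex induced subgraphs of the observed graph. For $b\ge m$, the jackknife estimator is $\widetilde H=\sum_jw_j\overline H_{jb}$.

**Theorem 2.** *For $2\le m\le(1-\varepsilon)\log n$,*
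$$
c\Big(\frac{m^2}{\sqrt n}+\frac{2^m}n\Big)\le R(n,m)\le C_\varepsilon\Big(\frac{m^2}{\sqrt n}+\frac{2^m}n\Big).
$$
*The estimator $\widetilde H$ attains the upper bound for $n\ge n_0(\varepsilon)$.*

*Proof.* See Appendix B for the upper bound and Theorem 4(a) for the lower bound. ∎

### 3.3 Estimation Beyond the Threshold

For $m$ well above $\log n$, the plug-in estimator can fall short by about $\Delta^2/2$. Adding half of this amount is asymptotically minimax.

**Theorem 3.** *If $n\to\infty$ and $\Delta/\log\log n\to\infty$, then*
$$
R(n,m)=\big(\tfrac14+o(1)\big)\Delta^2,
$$
*and $\widehat H+\Delta^2/4$ attains this risk.*

*Proof.* See Appendix A.3 for the upper bound and Theorem 4(b) for the lower bound. ∎

In particular, if $m/\log n\to\gamma\in(0,\infty]$, the minimax risk for the normalized entropy $H_m/\binom m2$ tends to
$$
\tfrac12\,(1-1/\gamma)_+^2 .
$$
For $\gamma\le1$ this follows from Proposition 1(b) and (c).

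## 4 Lower Bounds from Block-Constant Graphons

**Theorem 4.**

*(a) For all $2\le m\le n$, we have $R(n,m)\ge c\,\big(m^2/\sqrt n+\min\{1,2^m/n\}\big)$.*

*(b) If $\Delta\to\infty$, then $R(n,m)\ge(\frac14-o(1))\Delta^2$.*

*(c) If $n$ is large, $2^m\ge\sqrt n$ and $K\le n$, then $\sup_W\mathbb ED_n\ge cK/n$.*

*Proof.* See Appendix C. ∎

Part (c) shows that the effective alphabet size $K$ cannot be reduced. The plug-in estimator is therefore suboptimal by a factor of order $\log n$ when the second term in Theorem 2 dominates. Part (a) and Proposition 1 give the following.

**Corollary 1.** *$R(n,m)\to0$ if $m2^m=o(n)$, and only if $2^m=o(n)$.*

## 5 Graphon Entropy Without Graphon Estimation

The nonparametric estimator of [1] first fits a block model to a smooth graphon. For consistency, both the fit and the smoothness can be dropped.

**Theorem 5.** *Fix any graphon $W$ and let $m=m(n)\to\infty$.*

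*(a) If $m\le\log n$, then $\mathbb E\big|\widehat H/\binom m2-\mathrm H(W)\big|\to0$.*

*(b) If $m\le\frac12\log n$, then, with $g(x)=\int h(W(x,y))\,dy$,*
$$
\frac{\sqrt n}{\binom m2}\big\{\widehat H-H_m(W)\big\}\xrightarrow{\ \mathcal L\ }\mathrm N\big(0,\,4\operatorname{Var}g(\xi_1)\big).
$$

*Proof.* See Appendix D. ∎

The centring in (b) is the finite-size entropy. No rate of convergence to $\mathrm H(W)$ is asserted.

## 6 Conclusion

Without assumptions on the graphon, a network on $n$ vertices determines the entropy of its generating mechanism up to size about $\log_2n$. We found the order of the minimax risk below this size and its exact asymptotics above it. Our bounds do not match in the transition range between Theorems 2 and 3. In particular, Corollary 1 leaves a factor $m$ in the number of vertices needed for vanishing error. We have not addressed computation: as defined, the estimators enumerate all tuples or all subsamples.

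## References

1. A. Skeja and S. C. Olhede. Entropy of exchangeable random graphs. arXiv:2302.01856.
2. S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements.* NYJM Monographs 4, 2013.
3. H. Hatami, S. Janson and B. Szegedy. Graph properties, graph limits, and entropy. *J. Graph Theory* 87, 2018.
4. H. Hatami and S. Norine. The entropy of random-free graphons and properties. *Combin. Probab. Comput.* 22, 2013.
5. C. Loehde-Woolard and F. G. Meyer. Explicit bounds on the entropy of piecewise Hölder graphon models. arXiv:2608.26501.
6. P. J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2011.
7. F. Aziz et al. Graph characterisation using graphlet-based entropies. *Pattern Recognit. Lett.* 147, 2021.
8. L. Paninski. Estimation of entropy and mutual information. *Neural Comput.* 15, 2003.
9. G. Valiant and P. Valiant. Estimating the unseen. *Proc. STOC*, 2011.
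10. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
11. J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2015.
12. Y. Han, J. Jiao and T. Weissman. Adaptive estimation of Shannon entropy. arXiv:1502.00326.
13. W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 1971.
14. S. P. Strong, R. Koberle, R. R. de Ruyter van Steveninck and W. Bialek. Entropy and information in neural spike trains. *Phys. Rev. Lett.* 80, 1998.
15. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
16. J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.
17. E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

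## A.1 The Effective Alphabet Size

Let $P$ be any law on graphs on $[m]$. Write $P(F_{-S})$ for the probability of agreeing with $F$ on all pairs disjoint from $S$. A set of size $s$ meets
$$
\beta(s)=sm-s(s+1)/2
$$
pairs, so $\sum_FP(F_{-S})=2^{\beta(|S|)}$. For $F$ in the support of $P$, put
$$
\sigma_s(F)=\sum_{|S|=s}\frac{P(F_{-S})}{P(F)},
$$
and write $\langle f\rangle=\sum_FP(F)f(F)$, the sum running over the support. Then
$$
\langle\sigma_s\rangle\le\binom ms2^{\beta(s)}\le\frac{K^s\,2^{-s(s+1)/2}}{s!}. \tag{A.1}
$$

**Lemma 1.** *Let $G\sim P$ and $\xi_1,\dots,\xi_m\in[0,1]$ be jointly distributed so that*
$$
\mathbb P(G=F,\ \xi_i\in T\text{ for all }i\in S)\le(\lambda|T|)^{|S|}P(F_{-S})
$$
*for all $F$, all $S$ and all measurable $T\subseteq[0,1]$. Let $\ell_F$ be the sum of the conditional densities of $\xi_1,\dots,\xi_m$ given $G=F$. Then $\ell_F\le\lambda\sigma_1(F)$ almost everywhere, and*
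$$
\Big\langle\int\ell_F^2\Big\rangle\le6\lambda K .
$$

*Proof.* Fix $F$ and let $N_T=\#\{i:\xi_i\in T\}$. For integers $N\ge0$ and $s\ge1$ we have $\binom Ns\ge N-s+1$. Therefore
$$
\int_T\ell_F-s+1\le\mathbb E\Big[\binom{N_T}s\,\Big|\,G=F\Big]\le(\lambda|T|)^s\sigma_s(F). \tag{A.2}
$$
The case $s=1$ gives $\ell_F\le\lambda\sigma_1$.

Since $\int\ell_F=m$, we can choose $T_1\subset\dots\subset T_m$ with $\int_{T_s}\ell_F=s$, such that the values of $\ell_F$ on $T_s$ are at least its values outside. By (A.2), $1/|T_s|\le\lambda\sigma_s^{1/s}$. Outside $T_s$ we thus have $\ell_F\le s/|T_s|\le\lambda s\sigma_s^{1/s}$. The set $T_1$ and each set $T_{s+1}\setminus T_s$ carry $\ell_F$-mass one, so
$$
\int\ell_F^2\le\lambda\sigma_1+\lambda\sum_{s=1}^{m-1}s\,\sigma_s^{1/s}.
$$
Jensen's inequality, (A.1) and $s!\ge(s/e)^s$ give $\langle s\sigma_s^{1/s}\rangle\le eK2^{-(s+1)/2}$. Finally, $\frac12+e\sum_{s\ge1}2^{-(s+1)/2}<6$. ∎

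For $G(m,W)$ and its latent variables, the hypothesis holds with $\lambda=1$, because $(\xi_i)_{i\in S}$ is independent of the graph outside $S$.

## A.2 Proof of Proposition 1

**(a)** If $n<2m$, use $\mathbb ED_n\le H_m\le\binom m2\le70K/n$. Now let $n\ge2m$ and fix the observed graph. Let $\pi_F(v)$ be the fraction of tuples inducing $F$ that contain $v$, so that $\sum_v\pi_F(v)=m$. Deleting $v$ changes $\widehat P_n$ to
$$
\widehat P^{-v}(F)=\widehat P_n(F)\,\frac{1-\pi_F(v)}{1-m/n}.
$$

Give each vertex its own subinterval of $[0,1]$, of length $1/n$. Draw a uniform tuple of distinct vertices, and then a uniform point in the interval of each entry. Given the other entries and points, each point has density at most $n/(n-m)\le2$. Lemma 1 therefore applies to $\widehat P_n$ with $\lambda=2$, and $\ell_F=n\pi_F(v)$ on the interval of $v$. It yields
$$
\sum_F\widehat P_n(F)\sum_v\pi_F(v)^2\le12K/n .
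$$
Bounding relative entropy by the $\chi^2$-divergence gives
$$
\sum_vD(\widehat P^{-v}\|\widehat P_n)\le4\log e\sum_F\widehat P_n(F)\sum_v\Big(\pi_F(v)-\frac mn\Big)^2\le\frac{70K}n. \tag{$*$}
$$
Since $\widehat P_n$ is the average of the $\widehat P^{-v}$, the left side equals $nH(\widehat P_n)-\sum_vH(\widehat P^{-v})$. Taking expectations gives $\mathbb ED_{n-1}-\mathbb ED_n\le70K/n^2$.

For fixed $m$, (F2) and the continuity of entropy give $\mathbb ED_N\to0$ as $N\to\infty$. Summing the last inequality over $N>n$ proves (a).

**(b)** Put $Z_F=\widehat P_n(F)/P(F)$. Draw two independent uniform tuples, and let $S$ be the set of positions of the second whose entries occur in the first. A given $S$ arises with probability at most $(m/n)^{|S|}$. Both tuples then induce $F$ with probability at most $P(F)P(F_{-S})$, since graphs on disjoint vertex sets are independent. Hence
$$
\mathbb EZ_F^2\le\sum_{s=0}^m(m/n)^s\sigma_s(F), \tag{A.3}
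$$
where the $s$th term bounds the contribution of overlaps of size $s$. By Jensen's inequality, $2^{D_n}\le\langle Z_F^2\rangle$. Since $mK/n\le2^a$, (A.1) gives
$$
\mathbb E\,2^{D_n}\le\sum_{s\ge0}2^{sa-s^2/2}\,\frac{2^{-s/2}}{s!}\le3\cdot2^{a^2/2}.
$$

**(c)** Let $G=G(m,W)$. Apply (F1) to $f=-\log P(G)$ and $f_i=-\log P(G_{-\{i\}})$. The difference $f-f_i$ is minus the logarithm of the conditional probability of the $m-1$ edge variables at $i$. By (F3), $\operatorname{Var}f\le Cm^3$. Now apply (F2). ∎

## A.3 Proof of the Upper Bound in Theorem 3

Since $D_n\ge0$, equation (3.1) gives
$$
|\widehat H+\Delta^2/4-H_m|\le|U_n-H_m|+\Delta^2/4+(D_n-\Delta^2/2)_+ .
$$
The first term has mean $O(m^2/\sqrt n)=o(\Delta^2)$. The hypothesis implies $\log m=o(\Delta)$, so $a^2=(1+o(1))\Delta^2$. Finally, $x_+\le2^x$ and Proposition 1(b) give $\mathbb E(D_n-a^2/2)_+\le3$. ∎

## B Proof of the Upper Bound in Theorem 2

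For $n<n_0(\varepsilon)$ the estimator $0$ suffices, so let $n$ be large. Put $\tau=K/n\le n^{-\varepsilon}\log n$. In this appendix, $\lesssim$ hides a factor $(\log n)^C$, and $\psi(z)=z\ln z-z+1$.

We show that $\mathbb ED_N$, as a function of $N$, is nearly the Laplace transform of a bounded function, and that $D_N$ is concentrated.

**Lemma 2.** *Let $V\ge0$ be bounded with mean one, and let $\overline V$ be the average of $N$ independent copies. There is a function $\rho_V$, independent of $N$, such that $0\le\rho_V\le\mathbb EV^2$ and*
$$
\mathbb E\psi(\overline V)=\int_0^\infty e^{-Ns}\rho_V(s)\,ds .
$$

*Proof.* Let $s(u)=-\ln\mathbb Ee^{-uV}$. Let $u(s)$ be its inverse, taken to be $\infty$ beyond its range. Frullani's formula for $\ln\overline V$ gives
$$
\mathbb E\psi(\overline V)=\mathbb E\,\overline V\ln\overline V=\int_0^\infty\big\{e^{-Nu}-s'(u)e^{-Ns(u)}\big\}\frac{du}u .
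$$
Truncate the integral near zero and change variables in the second term. Since $s(u)/u\to1$ as $u\to0$, we obtain the representation with $\rho_V(s)=1/s-1/u(s)$.

Jensen's inequality gives $s(u)\le u$, so $\rho_V\ge0$. With $v=\mathbb EV^2$, it also gives $\mathbb EVe^{-uV}\ge e^{-uv}$. Hence
$$
s(u)\ge1-\mathbb Ee^{-uV}\ge\frac{1-e^{-uv}}v\ge\frac u{1+uv}.
$$
This proves $\rho_V\le v$ on the range of $s(\cdot)$. Letting $u\to\infty$ proves it beyond that range. ∎

**Lemma 3.** *There is a function $\rho$ with $0\le\rho\le CK$ such that, for all $N\in[n/\log n,\,n]$,*
$$
\Big|\mathbb ED_N-\int_0^\infty e^{-Ns}\rho(s)\,ds\Big|\lesssim\tau^{19/18},\qquad\operatorname{Var}D_N\lesssim\tau/n .
$$

*Proof.* Put $Z_F=\widehat P_N(F)/P(F)$, so that $D_N\ln2=\langle\psi(Z_F)\rangle$. Take $\ell_F$ from Lemma 1 applied to $G(m,W)$.

*Step 1: linearization.* Write
$$
Z_F=1+a_F+r_F,\qquad a_F=\frac1N\sum_{v=1}^N\{\ell_F(\xi_v)-m\}.
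$$
Here $1+a_F$ is the orthogonal projection of $Z_F$ on sums of functions of single $\xi_v$. Thus $\mathbb Er_F^2=\mathbb EZ_F^2-1-\mathbb Ea_F^2$.

Let $p_s$ be the probability that two independent tuples share exactly $s$ vertices. Overlaps of size zero and one contribute $p_0+p_1\int\ell_F^2/m^2$ to $\mathbb EZ_F^2$. This is at most $1+\mathbb Ea_F^2$, because $p_0+p_1\le1$, $p_1\le m^2/N$ and $\mathbb Ea_F^2=(\int\ell_F^2-m^2)/N$. So $\mathbb Er_F^2$ is bounded by the terms $s\ge2$ of (A.3), with $N$ in place of $n$. By (A.1) and Lemma 1,
$$
\langle\mathbb Er_F^2\rangle\lesssim\tau^2,\qquad\langle\mathbb Ea_F^2\rangle\lesssim\tau. \tag{B.1}
$$
Put $\eta=\tau^{1/9}$ and $\theta=\tau^{1/3}$. Call $F$ *ordinary* if $\sigma_1(F)\le\eta n$, and *exceptional* otherwise. For a function $V_F$ on $[0,1]$, write $\overline V_F=N^{-1}\sum_vV_F(\xi_v)$.

*Step 2: ordinary graphs.* Set $V_F=\ell_F/m$ and $\omega_F=m^2$, so that $\overline V_F=1+a_F/m$. For $x\ge-1$ we have $|\psi(1+x)-x^2/2|\le C\min\{x^2,|x|^3\}$. Comparing both terms below with $a_F^2/2$ gives
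$$
|\psi(Z_F)-\omega_F\psi(\overline V_F)|\le C\big(|a_F|^3+|a_Fr_F|+r_F^2\big).
$$
Since $0\le\ell_F\le\sigma_1$, we have $\mathbb Ea_F^2\le m\sigma_1/N$ and
$$
\mathbb Ea_F^4\le3(\mathbb Ea_F^2)^2+(\sigma_1/N)^2\,\mathbb Ea_F^2\lesssim(\sigma_1/n)^2 .
$$
Hence $\mathbb E|a_F|^3\lesssim\sqrt\eta\,\sigma_1/n$. By (A.1), (B.1) and Cauchy–Schwarz, the expected errors of the ordinary graphs, weighted by $P(F)$, sum to $\lesssim\sqrt\eta\,\tau+\tau^{3/2}\lesssim\tau^{19/18}$.

*Step 3: exceptional graphs.* By Markov's inequality, these have total probability at most $\tau/\eta$. Let $T=\{\ell_F>\theta n\}$ and $M=\int_T\ell_F$. Then $|T|\le m/(\theta n)$, and (A.2) with $s=2$ gives
$$
(M-1)_+\le\Big(\frac m{\theta n}\Big)^2\sigma_2(F).
$$
Set $\omega_F=1$ and
$$
V_F=(1-M)_++\frac{\ell_F\mathbf 1_T}{\max\{1,M\}} .
$$
This function is nonnegative and has integral one.

The difference $Z_F-\overline V_F-r_F$ is the sum of the centred empirical means of two functions. The first is $\ell_F\mathbf 1_{T^c}$, whose second moment is at most $m\theta n$. The second is nonnegative and has integral $(M-1)_+$. Therefore
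$$
\mathbb E|Z_F-\overline V_F|\le(\mathbb Er_F^2)^{1/2}+(m\theta n/N)^{1/2}+2(M-1)_+ .
$$
The $P$-weighted sum of these bounds over exceptional $F$ is
$$
\lesssim\tau\sqrt{\tau/\eta}+\sqrt\theta\,\tau/\eta+\tau^2/\theta^2\lesssim\tau^{19/18}.
$$
To pass to $\psi$, integrate $|\psi'(u)|\le\ln n^2+u/n^2+(\ln\frac1{un^2})_+$. This gives, for $z,z'\ge0$,
$$
|\psi(z)-\psi(z')|\le|z-z'|\ln n^2+(1+z^2+z'^2)/n^2 .
$$
In both steps $\omega_F\int V_F^2\le2+2\int\ell_F^2$, so Lemma 1 gives $\langle\omega_F\int V_F^2\rangle\le CK$. Thus $\langle\mathbb E\overline V_F^2\rangle\le C$, while $\langle\mathbb EZ_F^2\rangle\le C$ by (B.1). Since $n^{-2}\le\tau^2$, we conclude that
$$
\big|\ln2\cdot\mathbb ED_N-\langle\omega_F\,\mathbb E\psi(\overline V_F)\rangle\big|\lesssim\tau^{19/18}.
$$
Neither $V_F$ nor $\omega_F$ depends on $N$. The first claim follows from Lemma 2, with $\rho=\langle\omega_F\rho_{V_F}\rangle/\ln2$.

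*Step 4: variance.* In the notation of Appendix A.2, with $N$ in place of $n$,
$$
D_N-D(\widehat P^{-v}\|P)=\sum_F(\widehat P_N-\widehat P^{-v})(F)\log Z_F-D(\widehat P^{-v}\|\widehat P_N).
$$
We have $\sum_F|\widehat P_N-\widehat P^{-v}|(F)\le2m/N$ and $\sum_v|\widehat P_N-\widehat P^{-v}|(F)\le4m\widehat P_N(F)$. By Cauchy–Schwarz and $z\ln^2z\le(z-1)^2$, the squares of the first term sum over $v$ to at most $C(m^2/N)\langle(Z_F-1)^2\rangle$. By (B.1), this has mean $\lesssim\tau/n$.

The second term is at most $-\log(1-m/N)\le3m/N$. By $(*)$, its squares sum to at most $210mK/N^2\lesssim\tau/n$. Now (F1) proves the second claim. ∎

We can now bound the risk. The Legendre polynomials satisfy $\int_0^1\phi_i\phi_j=\delta_{ij}/(2i+1)$. Hence $\sum_jw_j=Q(1)^2=1$ and $\int_0^1Q^2=(d+1)^{-2}$. The absolute values of the coefficients of $\phi_i$ sum to $\sum_j\binom ij\binom{i+j}j\le8^i$, so
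$$
\sum_j|w_j|\le64^d\le64\,n^{0.03\varepsilon}.
$$
By (3.1), $\overline H_N=U_n-\overline D_N$, where $\overline D_N$ is an average of copies of $D_N$. Lemma 3 and Proposition 1(c) give
$$
\mathbb E|\widetilde H-H_m|\le\frac{Cm^2}{\sqrt n}+CK\int_0^\infty e^{-bs}Q(e^{-bs})^2\,ds+(\log n)^Cn^{0.03\varepsilon}\big(\tau^{19/18}+\sqrt{\tau/n}\big).
$$
The integral equals $1/\{b(d+1)^2\}\le C_\varepsilon/(n\log n)$. Since $0.03<1/18$, the last term is $o(\tau/\log n)+o(n^{-1/2})$. Finally, $K/(n\log n)\le2^m/n$. ∎

## C.1 Encoding a Distribution in a Block-Constant Graphon

Consider $m^6$ *anchor* types, each of mass $(1-p)/m^6$, and $k\le2^m$ *rare* types, of masses $pq_1,\dots,pq_k$. Here $q$ is a probability vector. Let $\Theta$ be a symmetric matrix indexed by the types, with independent fair bits on and above the diagonal. Each pair $(\Theta,q)$ defines a $\{0,1\}$-valued graphon. We allow $q$ to be random and independent of $\Theta$.

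For a vector $x$ of $m$ types, let $F(x)$ be the graph with adjacency matrix $(\Theta_{x_ix_j})_{i\ne j}$. Let $X$ be the random type vector, $F=F(X)$, and $S$ the set of its rare positions. Put $X^*=X$ if $S\ne\emptyset$, and let $X^*$ be a dummy symbol otherwise. Entropies below are computed for fixed $(\Theta,q)$. The chain rule gives
$$
H_m=H(F,X^*)-H(X^*\mid F)=\Gamma(\Theta)+mp\,H(q)-H(X^*\mid F), \tag{C.1}
$$
where
$$
\Gamma(\Theta)=H(S)+\mathbb P(S=\emptyset)H(F\mid S=\emptyset)+\mathbb E\big[(m-|S|)\mathbf 1_{S\neq\emptyset}\big]\log m^6
$$
does not depend on $q$. The next lemma bounds the last term of (C.1).

**Lemma 4.** *Let $m$ be large, $mp\ge2^{-m^2}$ and $mp\,\mathbb E\max_jq_j\le m^{-4}$. With $s\sim\mathrm{Bin}(m,p)$ and $0\log0=0$,*
$$
\mathbb E_{\Theta,q}H(X^*\mid F)\le\delta:=\mathbb E\Big[s\Big(\log k-m+\frac{s+1}2\Big)_++Cs\log(2s)\Big].
$$

*Proof.* Fix $x$ with distinct entries, of which $s\ge1$ are rare. For any type vector $x'$, let $d$ count the positions where $x'$ differs from $x$. Let $j\le d$ count the distinct rare types that occur in $x'$ but not in $x$. At most $k^j\{m(m^6+2m)\}^d\le k^jm^{8d}$ vectors have given values $(d,j)$.

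*Step 1: collisions.* We claim that, for every $0\le t\le j$,
$$
\mathbb P_\Theta\big(F(x')=F(x)\big)\le2^{-\beta(t)-(d-t)(m-t-2)_+/4}. \tag{C.2}
$$
First let $t=0$. Each pair of positions gives an equation $\Theta_{x_ix_l}=\Theta_{x'_ix'_l}$, and the left sides are distinct variables. At least $d(m-1)/2$ pairs meet a position of disagreement. Such a pair gives a trivial equation only if its two entries are swapped, which happens for at most $d/2$ pairs. So at least $d(m-2)/2$ equations are nontrivial.

View these equations as edges between variables. A connected component with $v\ge2$ variables has at most $v$ equations and has rank $v-1\ge v/2$. The total rank is therefore at least $d(m-2)/4$, as required.

For general $t$, note that at least $j$ entries of $x$ are absent from $x'$. Choose $t$ of their positions. The $\beta(t)$ bits that $F(x)$ uses at these positions are independent of its other bits and of $F(x')$. They contribute the factor $2^{-\beta(t)}$. Applying the case $t=0$ to the other $m-t$ positions proves (C.2).

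*Step 2: lists.* Let $\mathcal L_r$ be the set of $x'$ with exactly $r$ rare entries and $F(x')=F(x)$. By (C.2) with $t=j=0$,
$$
\mathbb E|\mathcal L_0|\le\sum_{d\ge1}\big(m^82^{-(m-2)/4}\big)^d\le m^{-4}.
$$
Put $B=2^{s(\log k-m+(s+1)/2)_+}$, so that $k^j2^{-\beta(j)}\le B$ for $j\le s$. We claim that
$$
\mathbb E|\mathcal L_s|\le B(2s)^{Cs}. \tag{C.3}
$$

Suppose $s\le\sqrt m$, and use $t=j$. If $d=j$, every changed position receives a new rare type. Since $x'$ has exactly $s$ rare entries, these positions were already rare. Such vectors contribute at most $\sum_j\binom sjB=2^sB$. Vectors with $d>j$ contribute at most
$$
B\sum_{j\le s}\sum_{d>j}m^{8\sqrt m}\,2^{-(d-j)m/5}\le B .
$$

Suppose $s>\sqrt m$. A pair $(d,j)$ with $d\le10s$ contributes at most $Bm^{80s}$, using $t=j$. A pair with $d>10s$ contributes at most $(m^82^{m/10-(m-2)/4})^d\le1$, using $t=0$. Since $m<s^2$, (C.3) follows in this case too.

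*Step 3: entropy.* The event that $S\ne\emptyset$ and $X$ has a repeated entry has averaged probability at most
$$
mp\cdot m^{-4}+(mp)^2\,\mathbb E\max_jq_j\le2mp/m^4 .
$$
Given $F$, we describe $X^*$ in three stages.

First, say whether $S$ is empty. Guessing that it is empty exactly when $\mathcal L_0\ne\emptyset$ has averaged error probability at most $3mp/m^4$. By Fano's inequality and concavity, this stage costs at most $h(3mp/m^4)\le mp$.

Second, if $S\neq\emptyset$, give $|S|$. This costs at most $\mathbb E|S|=mp$, since the entropy of a positive integer variable is at most its mean.

Third, identify $X$ within $\mathcal L_{|S|}$. The logarithm of the list size is always at most $2m^2$, so vectors with repeated entries cost at most $mp$ in total. For the other vectors, use Jensen's inequality and (C.3). The extra $3mp$ is absorbed into the term $\mathbb E[Cs\log(2s)]$. ∎

## C.2 Two Indistinguishable Priors

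**Lemma 5.** *Let $n,k\to\infty$, and put $L=\lceil2\log k\rceil$ and $\kappa=k/(100npL)$. Suppose that $\kappa\ge4$ and $np/L^3\to\infty$. There are two priors on $q$ and numbers $h_0,h_1$ such that:*

*(i)* $h_0-h_1\ge\log\kappa-\log\log\kappa-C$;

*(ii) under prior $i$, $H(q)-h_i\to0$ in probability and $\mathbb E\max_jq_j\le L/(np)$;*

*(iii) the total variation distance between the two marginal laws of the types of $n$ vertices tends to zero.*

*Proof.* Put $y=1/\log\kappa\le1/2$, and let $f$ be a polynomial of degree at most $L$. A difference of order $2L$ annihilates polynomials of lower degree, so
$$
\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}\frac{f(j^2)-f(y)}{j^2-y}=0 .
$$
Isolating the term $j=0$ gives coefficients $c_j$, independent of $f$, with
$$
f(0)=f(y)+\sum_{j=1}^Lc_j\{f(j^2)-f(y)\},\qquad|c_j|\le4y/j^2 .
$$
Thus the measures
$$
\delta_0+\sum_j\{(c_j)_+\delta_y+(c_j)_-\delta_{j^2}\}\qquad\text{and}\qquad\delta_y+\sum_j\{(c_j)_+\delta_{j^2}+(c_j)_-\delta_y\}
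$$
have the same moments of orders $0,\dots,L$. Their common mass lies in $[1,1+7y]$. Normalize them and apply the map $x\mapsto1+\kappa x$. This gives variables $Y_0,Y_1\in[1,\Lambda]$, where $\Lambda=2\kappa L^2$, and
$$
\mathbb E\log Y_1-\mathbb E\log Y_0\ge\frac{\log(\kappa y)}{1+7y}-\sum_j\frac{4y}{j^2}\log\frac{j^2}y\ge\log\kappa-\log\log\kappa-C .
$$
Taking $h_i=\log k-\mathbb E\log Y_i$ proves (i).

Under prior $i$, let $V$ have law $v^{-1}\mathbb P(Y_i\in dv)$ on $[1,\Lambda]$, with the remaining mass at zero. Then $\mathbb EV=1$ and $\mathbb EV\log V=\mathbb E\log Y_i$. The first $L$ moments of $V$ do not depend on $i$. Take independent copies $V_1,\dots,V_k$ with average $\overline V$, and put $q_j=V_j/(k\overline V)$. Choose $q$ arbitrarily if $\overline V=0$. Otherwise,
$$
H(q)=\log(k\overline V)-\frac1{k\overline V}\sum_jV_j\log V_j .
$$
We have $\operatorname{Var}\overline V\le\Lambda/k=L/(50np)=o(L^{-2})$. Also $\log\Lambda\le L$, so $k^{-1}\sum_jV_j\log V_j$ has mean at most $L$ and variance at most $L^2\Lambda/k=o(1)$. Hence $H(q)-h_i\to0$ in probability. Moreover,
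$$
\mathbb E\max_jq_j\le2\Lambda/k+\mathbb P(\overline V<1/2)\le6\Lambda/k .
$$
This proves (ii).

For (iii), consider conditionally independent Poisson counts with means $4npV_j/k\le L/(4e)$. Expand the Poisson probabilities in powers of the mean. The terms of order at most $L$ agree under the two priors. The two laws of one count are therefore within total variation distance
$$
\sum_{r>L}\frac{(L/2e)^r}{r!}\le2^{-L},
$$
and the laws of all $k$ counts are within $1/k$.

Given $(V_j)$ and the total count, the counts in random order form an i.i.d. sample from $q$. With probability $1-o(1)$, the total exceeds $2np$, while an independent $\mathrm{Bin}(n,p)$ variable does not. So the types of $n$ vertices can be simulated from the counts, by a rule that does not depend on the prior, with total variation error $o(1)$. ∎

## C.3 Proof of Theorem 4

*The term $m^2/\sqrt n$.* For $0\le t\le\pi/2$, let $W_t=\frac12\mathbf 1\{x,y\le\sin^2t\}$. Its entropy $H_m$ equals $0$ at one endpoint and $\binom m2$ at the other. Divide the interval into $\lceil2\sqrt n\rceil$ equal steps. Across some step $[t,t']$, the entropy changes by at least $cm^2/\sqrt n$.

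The observed graph is generated, by a rule independent of $t$, from $n$ independent $\mathrm{Bernoulli}(\sin^2t)$ variables. Their Hellinger affinity across the step is $\cos^n(t'-t)\ge2/3$, so the total variation distance is at most $3/4$. Le Cam's two-point bound gives $R(n,m)\ge cm^2/\sqrt n$. This proves (a) when $2^m<\sqrt n$ or $n$ is bounded.

*The range $m>\log^2n$.* Compare $W\equiv1/2$ with a uniformly random $\{0,1\}$-valued graphon having $n^3$ equal blocks. The latter always has $H_m\le3m\log n$. With probability at least $1-1/n$, the observed vertices lie in distinct blocks, and the graph is then marginally uniform. Hence
$$
R(n,m)\ge\frac12\Big(1-\frac1n\Big)\Big\{\binom m2-3m\log n\Big\}=\Big(\frac14-o(1)\Big)\Delta^2 .
$$
This proves (a) and (b) in this range.

*The range $\frac12\log n\le m\le\log^2n$.* Use the graphons of Appendix C.1 with the priors of Lemma 5, and reveal $\Theta$ to the statistician. For both choices of $(k,p)$ below, $L\le2m$, $np/L^3\to\infty$ and $mp\ge2^{-m^2}$. Also $mp\,\mathbb E\max_jq_j\le mL/n\le m^{-4}$, so Lemma 4 applies.

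By (C.1), any estimator $\widehat T$ of $H_m$ yields the estimator $(\widehat T-\Gamma(\Theta))/(mp)$ of $H(q)$. Couple the two priors so that the observations agree with probability $1-o(1)$. The two mean errors in estimating $H(q)$ then sum to at least $(1-o(1))(h_0-h_1-1)$. Therefore
$$
R(n,m)\ge\Big(\frac12-o(1)\Big)mp\,(\log\kappa-\log\log\kappa-C)-\delta,\qquad\kappa\ge\frac k{200\,n\,mp}. \tag{C.4}
$$

For (a), take $k=2^{m-1}$ and $mp=c_0\min\{1,2^m/n\}$, where $c_0\le1$. Then $\delta\le C\,\mathbb Es^2\le C_1mp$, with $C_1$ independent of $c_0$, while $\kappa\ge1/(400c_0)$. For a sufficiently small absolute constant $c_0$, (C.4) gives $R(n,m)\ge mp$.

For (b), take $mp=\Delta$ and $\log k=\lfloor m-(\Delta+1)/2\rfloor$. Then $\log\kappa\ge\Delta/2-O(\log\Delta)$. Since $s$ has mean $\Delta$ and variance at most $\Delta$,
$$
\delta\le\mathbb E\big[\tfrac s2(s-\Delta)_++Cs\log(2s)\big]=O(\Delta^{3/2}).
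$$
Now (C.4) gives $R(n,m)\ge(\frac14-o(1))\Delta^2$.

*Part (c).* Take $k=2^{m-1}$, $q$ uniform and $p=c_0\,2^m/n$, so that $mp=c_0K/n\le1$. By (C.1) and Lemma 4,
$$
\mathbb E_\Theta H_m\ge\mathbb E_\Theta\Gamma(\Theta)+mp(\log k-C_1).
$$
For fixed $\Theta$, obtain $X$ and $F$ from a uniform tuple of distinct observed vertices. Then $\mathbb E\widehat H$ is the conditional entropy of $F$ given all $n$ types. It is at most the conditional entropy of $(F,X^*)$.

In the chain rule leading to (C.1), this conditioning can only decrease the terms of $\Gamma$. Each rare entry now takes at most $N'$ values, where $N'$ is the number of observed rare vertices. By Jensen's inequality,
$$
\mathbb E\widehat H\le\Gamma(\Theta)+\mathbb E\big[|S|\log N'\big]\le\Gamma(\Theta)+mp\log(1+np).
$$
For small $c_0$ and large $n$, we have $\log k-\log(1+np)\ge C_1+1$. So some $\Theta$ has $\mathbb ED_n\ge mp=c_0K/n$. ∎

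## D Proof of Theorem 5

**(a)** For $m\le\log n$, Proposition 1(b) and (c) give $\mathbb E|\widehat H-H_m|\le2\log^2m+2+Cm^2/\sqrt n=o(m^2)$. Now apply Theorem 1.

**(b)** By Proposition 1(a), $\mathbb ED_n\le70m/\sqrt n=o(m^2/\sqrt n)$, so it suffices to treat $U_n$. Let $\lambda_{ij}$ be minus the logarithm of the conditional probability of the observed value $A_{ij}$ given $\xi_i,\xi_j$. For $G=G(m,W)$, define $J_m$ by
$$
-\log P(G)=\sum_{i<j\le m}\lambda_{ij}+J_m .
$$
We first show that $\operatorname{Var}J_m=o(m^3)$.

Let $A_{\cdot m}=(A_{1m},\dots,A_{m-1,m})$, and put
$$
Y=J_m-J_{m-1}=\log\frac{\mathbb P(A_{\cdot m}\mid\xi)}{\mathbb P(A_{\cdot m}\mid G(m-1,W))}.
$$
Then $\mathbb EY_-\le\mathbb E2^{-Y}\le1$ and $\mathbb EY=H_m-H_{m-1}-(m-1)\mathrm H(W)$.

Expand $H_m-H_{m-1}$ by the chain rule over $A_{1m},\dots,A_{m-1,m}$. The $j$th term is conditioned on all the other edge variables within $\{1,\dots,j,m\}$. It is therefore at most the entropy of one edge variable of $G(j+1,W)$ given all the others. By symmetry and the chain rule, that entropy is at most $H_{j+1}/\binom{j+1}2$.

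Theorem 1 now gives $\mathbb EY\le o(m)$, and hence $\mathbb E|Y|=o(m)$. By (F3), $\mathbb EY^4=O(m^4)$. Hölder's inequality gives $\mathbb EY^2=o(m^2)$, and (F1) gives $\operatorname{Var}J_m=o(m^3)$.

Averaging over tuples and using (F2), we obtain
$$
\frac{U_n-H_m}{\binom m2}=\binom n2^{-1}\sum_{i<j\le n}\{\lambda_{ij}-\mathrm H(W)\}+o_P(n^{-1/2}).
$$
Given $\xi$, the $\lambda_{ij}$ are independent, with means $h(W(\xi_i,\xi_j))$ and uniformly bounded variances. Replacing them by these means costs $O_P(1/n)$. What remains is a centred U-statistic of order two with a bounded kernel and first projection $g-\mathrm H(W)$. Hoeffding's Central Limit Theorem completes the proof. ∎
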